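# Exact Moment Conditions for Geometric Convergence of the Gibbs Sampler on Perturbed Multinormal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a target density can depart from a multinormal density before the Gibbs sampler can lose geometric convergence. The target $f$ and a reference density $g$ are positive on $R^k$, $k\ge2$. We require that, under $g$, the ratio $f/g$ have a finite $p$th moment and $g/f$ a finite $q$th moment, where $1<p\le\infty$ and $0<q\le\infty$.

For multinormal $g$, the Gibbs sampler converges geometrically for every such $f$ if and only if $\tau/p+(\tau-1)/q\le1$. Here $\tau$ is the largest variance under $g$ of a signed sum of the components, each divided by its conditional standard deviation. It equals $k$ for independent components and $2/(1-|\rho|)$ for the bivariate normal, and it is NP-hard to compute in general. When the inequality fails, we find the exponent of the worst-case polynomial rate and construct a smooth density that attains it.

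For a general positive $g$, with $p$ and $q$ not both infinite, geometric convergence throughout the class is equivalent to one inequality for cylinder sets.

Finally, for multinormal $g$ with any covariance matrix, the Hit-and-Run sampler converges geometrically throughout the class whenever $k/p+(k-1)/q<1$.

**Keywords:** geometric convergence, Gibbs sampler, Hit-and-Run sampler, Loomis–Whitney inequality, maximum cut, perturbation, polynomial convergence.

## 1 Introduction

The Gibbs sampler estimates expectations under a $k$-dimensional density $f$ by redrawing one component at a time. Its error analysis commonly rests on geometric convergence. Chen and Schmeiser [1992] verify a sufficient condition of Schervish and Carlin [1992] for two targets, independent components and the bivariate normal. They conjecture that the condition holds for all multinormal targets, and that convergence is geometric for all densities.

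Geometric convergence does hold for multinormal targets (Amit [1991]), but not for all densities (Bélisle [1998], Roberts and Rosenthal [1998]). We ask where, as one moves away from the examples of Chen and Schmeiser, it first fails.

The closest earlier results concern bounded perturbations. The comparison argument of Holley and Stroock [1987] transfers geometric convergence from $g$ to $f$ when $w=f/g$ and $1/w$ are both bounded. Amit [1991, 1996] gives rates for such perturbations of multinormal densities, and Hwang and Sheu [1998] treat bounded perturbations of log-concave densities under growth conditions. Ascolani, Lavenant and Zanella [2024] prove entropy contraction for smooth, strongly log-concave targets.

We assume no smoothness or convexity of $f$, and we allow $w$ and $1/w$ to be unbounded. Let $\mathcal F(p,q)$ be the class of positive densities $f$ on $R^k$ with
$$w\in L^p(g),\qquad 1/w\in L^q(g),$$
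where $1<p\le\infty$ and $0<q\le\infty$. Two-sided conditions of this kind are familiar for degenerate elliptic equations (Trudinger [1971]). Our main result, Theorem 4.1, is that for multinormal $g$ the Gibbs sampler converges geometrically for every $f\in\mathcal F(p,q)$ exactly when
$$\frac{\tau}{p}+\frac{\tau-1}{q}\le1, \tag{1.1}$$
with $\tau$ defined in (4.1). The equivalence concerns the whole class; individual densities can converge geometrically when (1.1) fails.

In Section 2 we define the sampler and record the tools we need.

In Section 3 we consider an arbitrary positive reference density. For $p$ and $q$ not both infinite, we give a necessary and sufficient condition for geometric convergence throughout $\mathcal F(p,q)$.

In Section 4 we evaluate this condition for multinormal references. We also find the worst-case polynomial exponent when (1.1) fails.

In Section 5 we compare the Gibbs and Hit-and-Run (H&R) samplers. For multinormal references, H&R has a sufficient condition that does not involve the correlations.

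## 2 The Gibbs Sampler

Throughout, $k\ge2$, and $f$ and $g$ are finite, positive densities on $R^k$ with probability measures $F$ and $G$. The notation $\|\cdot\|$ and $\operatorname{Var}$ refers to $L^2(F)$, while $\|\cdot\|_p$ refers to $L^p(G)$. We set $1/\infty=0$. The vector $x_{-i}$ is $x$ without its $i$th component.

**Algorithm Gibbs Sampler**

step 0. Take an initial point $X_0$ and let $n=0$.

step 1. Starting from $X_n$, for $i=1,\dots,k$ in turn, redraw component $i$ from its conditional distribution under $f$. Call the result $X_{n+1}$.

step 2. Increase $n$ by one and repeat step 1.

Let $P_iu=E_F(u\mid x_{-i})$, an orthogonal projection in $L^2(F)$. The transition operator and the associated Dirichlet form are
$$T=P_1\cdots P_k,\qquad \mathcal E(u)=\sum_{i=1}^k\|u-P_iu\|^2 .$$

We say that the sampler *converges geometrically* if, for some $c<1$,
$$\operatorname{Var}(T^nu)\le c^n\operatorname{Var}(u)\quad\text{for all } n \text{ and all } u\in L^2(F). \tag{2.1}$$
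This is the dual form of the convergence in Proposition 4.2 of Chen and Schmeiser [1992]. It implies geometric convergence in total variation from almost every initial point (Gallegos-Herrada, Ledvinka and Rosenthal [2023, Theorem 1]). Slower convergence is measured by
$$v_n=\sup_{0\le u\le1}\operatorname{Var}(T^nu).$$

The first lemma is a standard fact about products of projections; see, for example, Chlebicka, Łatuszyński and Miasojedow [2023].

**Lemma 2.1** *For $u\in L^2(F)$, $\ \mathcal E(u)\le k^2\,[\operatorname{Var}(u)-\operatorname{Var}(Tu)]$.*

Proof: Let $u_0=u$ and $u_j=P_{k+1-j}u_{j-1}$. By orthogonality,
$$\sum_{j=1}^k\|u_j-u_{j-1}\|^2=\operatorname{Var}(u)-\operatorname{Var}(Tu).$$
Since $u_j$ is in the range of $P_{k+1-j}$, we have $\|u-P_{k+1-j}u\|^2\le\|u-u_j\|^2$, which is at most $k$ times the displayed sum. Now add over $j$. ■

A *cross* is a family of Borel sets $S_1,\dots,S_k$ such that membership in $S_i$ does not depend on $x_i$. We write $I=\bigcap_iS_i$ for its *core* and $U=\bigcup_iS_i$ for its *union*. A core traps the sampler when it is much heavier than the rest of the union.

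**Lemma 2.2** *If $X_0\sim F$, then for every cross*
$$P(X_0,\dots,X_n\in I)\ge F(I)-nk\,F(U\setminus I).$$

Proof: An update of component $i$ that starts in $I$ ends in $S_i$. The first update to leave $I$ therefore ends in $U\setminus I$. After each of the $nk$ updates the state has distribution $F$, so a union bound applies. ■

We also use the inequality of Loomis and Whitney [1949], in the form given by Finner [1992]. If $\nu$ is a $\sigma$-finite product measure and $H_i\ge0$ depends only on $x_{-i}$, then
$$\int\prod_{i=1}^kH_i^{1/(k-1)}\,d\nu\le\prod_{i=1}^k\Big(\int H_i\,d\nu_{-i}\Big)^{1/(k-1)} . \tag{2.2}$$

## 3 Geometric Convergence Under Unbounded Perturbations

For $0<\gamma<1$, consider the following condition on the reference distribution.

**Assumption C($\gamma$):** There is a constant $K$ such that $G(I)^\gamma\le K\,G(U)$ for every cross.

This condition says that a small core is much smaller than its union. The next lemma gives a weaker conclusion for cores of moderate size.

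**Lemma 3.1** *Under Assumption C($\gamma$), there is $\theta<1$ such that $G(I)\le\theta\,G(U)$ for every cross with $G(I)\le1/2$.*

Proof: Otherwise there are crosses with $0<G(I_n)\le1/2$ and $G(I_n)/G(U_n)\to1$. Then $G(U_n\setminus I_n)\to0$. Also
$$G(I_n)^{1-\gamma}\ge \frac{G(I_n)}{K\,G(U_n)},$$
so $G(I_n)$ is bounded away from zero.

Let $\nu$ be the standard multinormal distribution. It is mutually absolutely continuous with $G$. Hence $\nu(I_n)$ stays in a compact subinterval of $(0,1)$, while $\nu(U_n\setminus I_n)\to0$. But (2.2), applied to indicators, gives $\nu(U_n)\ge\nu(I_n)^{1-1/k}$, a contradiction. ■

The main estimate uses the level-set, or "good-$\lambda$", method of Burkholder and Gundy [1970].

**Lemma 3.2** *Suppose Assumption C holds for some exponent. Let $r\ge1$ and $0<\beta\le1$, and suppose that*
$$G(A)^r\le K_1F(A),\qquad F(I)\le K_2\,G(U)^{r\beta} \tag{3.1}$$
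*for every Borel set $A$ and every cross. Then there is $C_0$, depending only on $g$ and $r$, such that for $0\le u\le1$*
$$\operatorname{Var}(u)\le7\,\mathcal E(u)+6K_2\,[C_0K_1\mathcal E(u)]^\beta . \tag{3.2}$$
*If $\beta=1$, the Gibbs sampler converges geometrically. If $\beta<1$, then $v_n=O(n^{-\beta/(1-\beta)})$.*

Proof: Choose versions of $P_iu$ that lie in $[0,1]$ and do not depend on $x_i$. Let $t_0$ be a median of $P_1u$ under $G$, and put
$$c_i=P_iu-t_0,\qquad M=\max_ic_i,\qquad m=\min_ic_i,\qquad \Delta=M-m .$$
Since $\Delta^2\le2\sum_i(P_iu-u)^2$, we have $\|\Delta\|^2\le2\mathcal E(u)$.

For $t>0$, the sets $\{c_i>t\}$ form a cross with core $\{m>t\}$ and union $\{M>t\}$. The core has $G$-measure at most $1/2$. Let $a(t)=G(M>t)$ and $d(t)=G(\Delta>t)$, and choose $\ell>1$ with $\ell^{-2/r}>\theta$. If $M>\ell t$, then $m>t$ or $\Delta>(\ell-1)t$. Lemma 3.1 therefore gives
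$$a(\ell t)\le\theta\,a(t)+d((\ell-1)t).$$
Define $N(a)=(\int_0^\infty a(t)^r\,2t\,dt)^{1/r}$, which is finite because $M\le1$. By Minkowski's inequality and a change of scale,
$$(\ell^{-2/r}-\theta)\,N(a)\le(\ell-1)^{-2/r}N(d).$$
The first inequality in (3.1) gives $N(d)^r\le K_1\|\Delta\|^2$. Thus $N(a)^r\le C_0K_1\mathcal E(u)$.

Write $m_+=\max(m,0)$. The second inequality in (3.1) and Jensen's inequality give
$$\|m_+\|^2=\int_0^1F(m>t)\,2t\,dt\le K_2\int_0^1a(t)^{r\beta}\,2t\,dt\le K_2[C_0K_1\mathcal E(u)]^\beta .$$
Replacing each $c_i$ by $-c_i$ gives the same bound for $\|(-M)_+\|^2$. Now (3.2) follows from
$$\operatorname{Var}(u)\le\|u-P_1u\|^2+\|c_1\|^2,\qquad |c_1|\le m_++(-M)_++\Delta .$$

If $\beta=1$, then (3.2) extends to all of $L^2(F)$ by shifting, scaling and approximation. Lemma 2.1 then gives (2.1).

If $\beta<1$, then (3.2) and $\mathcal E(u)\le k$ give $\operatorname{Var}(u)\le C\mathcal E(u)^\beta$. Let $y_n=\operatorname{Var}(T^nu)$. Since $0\le T^nu\le1$, Lemma 2.1 gives $y_n-y_{n+1}\ge c\,y_n^{1/\beta}$, with $c>0$ independent of $u$. With $\eta=1/\beta-1$, convexity yields $y_{n+1}^{-\eta}-y_n^{-\eta}\ge\eta c$ as long as $y_{n+1}>0$. Hence $y_n\le(\eta cn)^{-1/\eta}$. ■

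The exponents $p$ and $q$ enter our results through
$$\gamma(p,q)=\frac{1-1/p}{1+1/q}.$$

**Proposition 3.1** *Suppose Assumption C($\gamma_0$) holds. Let $f\in\mathcal F(p,q)$ and $\gamma=\gamma(p,q)$.*

*(a) If $\gamma\ge\gamma_0$, the Gibbs sampler converges geometrically, and*
$$\operatorname{Var}(u)\le C\,\|w\|_p\,\|1/w\|_q\;\mathcal E(u),\qquad u\in L^2(F), \tag{3.3}$$
*where $C$ does not depend on $f$.*

*(b) If $\gamma<\gamma_0$, then $v_n=O(n^{-\gamma/(\gamma_0-\gamma)})$.*

Proof: Let $r=1+1/q$ and $\beta=\min(1,\gamma/\gamma_0)$. Hölder's inequality gives
$$G(A)^r\le\|1/w\|_q\,F(A),\qquad F(I)\le\|w\|_p\,G(I)^{r\gamma}\le\|w\|_p\,[K\,G(U)]^{r\beta}.$$
Apply Lemma 3.2. For (3.3), note that both norms are at least one, as is seen by taking $A=I=R^k$. ■

Inequality (3.3) has the form of the Holley–Stroock bound, with moments in place of suprema. The next result shows that Assumption C is also necessary.

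**Proposition 3.2** *Let $p$ and $q$ not both be infinite. If Assumption C($\gamma(p,q)$) fails, then there is $f\in\mathcal F(p,q)$ for which the Gibbs sampler does not converge geometrically.*

Proof: See Appendix A. ■

Propositions 3.1 and 3.2 together give the following characterization.

**Theorem 3.1** *Let $g$ be a positive density on $R^k$, and let $p$ and $q$ not both be infinite. The Gibbs sampler converges geometrically for every $f\in\mathcal F(p,q)$ if and only if Assumption C($\gamma(p,q)$) holds.*

## 4 The Multinormal Model

Now let $g$ be multinormal with nonsingular covariance matrix $\Sigma$. Let $\sigma_i^2=1/(\Sigma^{-1})_{ii}$ be the conditional variance of component $i$ given the others. Define
$$\Gamma_{ij}=\frac{\Sigma_{ij}}{\sigma_i\sigma_j},\qquad \tau=\max_{s\in\{-1,1\}^k}s^t\Gamma s . \tag{4.1}$$
We have $\Gamma_{ii}\ge1$, and the average of $s^t\Gamma s$ over all signs is the trace of $\Gamma$. Hence $\tau\ge k$, with equality exactly when the components are independent.

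Translating and rescaling the coordinates preserves the problem, so we assume mean zero and covariance $\Gamma$. Then $\Gamma^{-1}$ has unit diagonal. Put
$$b=\Gamma^{-1}x,\qquad V=\tfrac12x^t\Gamma^{-1}x=\tfrac12b^t\Gamma b,\qquad V_i=V-\tfrac12b_i^2 .$$
Thus $g$ is proportional to $e^{-V}$. Both $b_i-x_i$ and $V_i$ depend only on $x_{-i}$.

### 4.1 Verifying Assumption C

We need an elementary bound. If $\varphi$ is a real quadratic polynomial with leading coefficient $A>0$, then
$$\int_{\{\varphi\ge0\}}e^{-\varphi(t)}\,dt\le\sqrt{\pi/A}. \tag{4.2}$$
This is immediate if $\varphi\ge0$ everywhere. Otherwise $\{\varphi\ge0\}$ consists of two half-lines, on each of which $\varphi$ is at least $A$ times the squared distance to the endpoint.

**Proposition 4.1** *A nonsingular multinormal distribution satisfies Assumption C($1-1/\tau$).*

For $k=2$ this also follows from the hypercontractive inequality of Nelson [1973].

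Proof: If $\tau=k$, apply (2.2) with $\nu=G$. Suppose $\tau>k$, and cover $R^k$ by the regions
$$R_j=\{x:|b_j|=\max_i|b_i|\},\qquad j=1,\dots,k.$$

Since $\Gamma_{ii}\ge1$, the function $b^t\Gamma b-|b|^2$ is convex in each $b_i$ separately. Its maximum over a cube $[-B,B]^k$ is therefore attained at a vertex and equals $(\tau-k)B^2$. Consequently,
$$\varphi_j:=\frac{|b|^2+(\tau-k)b_j^2-2V}{2(\tau-k)}\ge0\quad\text{on }R_j . \tag{4.3}$$
The numerator equals $\sum_{i\ne j}b_i^2+(\tau-k)b_j^2-2V_j$. So, as a function of $x_j$, $\varphi_j$ is quadratic with leading coefficient at least $1/2$. Direct substitution gives
$$(\tau-1)V=\sum_{i=1}^kV_i+(\tau-k)(V_j+\varphi_j). \tag{4.4}$$

Given a cross, let $H_i=1_{S_i}e^{-V_i}$. Integrating out $x_i$ shows that $\int H_i\,dx_{-i}$ is a constant multiple of $G(S_i)$, and hence is at most $C\,G(U)$. Here and below, $C$ denotes a constant that does not depend on the cross. By (4.3) and (4.4),
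$$1_{I\cap R_j}\,e^{-V}\le\Big(\prod_iH_i^{1/(k-1)}\Big)^{\frac{k-1}{\tau-1}}\Big(H_j\,e^{-\varphi_j}1_{\{\varphi_j\ge0\}}\Big)^{\frac{\tau-k}{\tau-1}} .$$
By (2.2), the expression in the first parentheses has Lebesgue integral at most $C\,G(U)^{k/(k-1)}$. By (4.2), applied in $x_j$, the expression in the second has integral at most $C\,G(U)$. The two outer exponents sum to one, so Hölder's inequality gives
$$G(I\cap R_j)\le C\,G(U)^{\frac{k}{\tau-1}+\frac{\tau-k}{\tau-1}}=C\,G(U)^{\tau/(\tau-1)} .$$
Summing over $j$ completes the proof. ■

### 4.2 A Slowly Converging Example

When (1.1) fails, define
$$\alpha=\frac{\tau(1-1/p)}{\tau/p+(\tau-1)/q-1}. \tag{4.5}$$
We place traps along a ray on which every component is equally far from its conditional mean.

**Proposition 4.2** *Suppose (1.1) fails. There are a positive, infinitely differentiable $f\in\mathcal F(p,q)$ and a set $E$ such that each of the following is at least $n^{-\alpha-o(1)}$:*

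*(a) $\operatorname{Var}(T^n1_E)$, and hence $v_n$;*

*(b) the mean total variation distance $\int\|T^n(x,\cdot)-F\|_{TV}\,dF(x)$;*

*(c) the variance of $n^{-1}\sum_{t=1}^nu(X_t)$ when $X_0\sim F$, where $u$ is $1_E$ or any coordinate function.*

Proof: Let $s$ attain the maximum in (4.1), and let $z=\Gamma s$. Reversing the sign of $s_i$ changes $s^t\Gamma s$ by $4(\Gamma_{ii}-s_iz_i)$, which cannot be positive. Hence $|z_i|\ge1$ for every $i$.

For $j\ge1$, let $I_j$ be the cube $2jz+(0,1)^k$. It is the core of the cross whose $i$th set $S_{j,i}$ is the union of all lines through $I_j$ in direction $i$. The cubes have disjoint projections on every axis, so the union $U_j$ meets no cube other than $I_j$. At $x=2jz$ we have $b=2js$. Therefore
$$V=2\tau j^2+O(j)\ \text{ on }I_j,\qquad V_i=2(\tau-1)j^2+O(j)\ \text{ on }S_{j,i}. \tag{4.6}$$

Fix a nonzero smooth function $\chi_0$ with values in $[0,1]$ and compact support in $(0,1)^k$. Define
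$$\chi(x)=\sum_{j\ge1}\chi_0(x-2jz),\qquad W=\exp\big(V-\sqrt{1+V}\big),\qquad f\propto g\,\big(W^{-1/q}+\chi W^{1/p}\big). \tag{4.7}$$
We have $W\ge e^{-1}$ and $\int W\,dG<\infty$. Since $cW^{-1/q}\le w\le CW^{1/p}$ for positive constants $c$ and $C$, it follows that $f\in\mathcal F(p,q)$.

Let $A=2\tau(1-1/p)$ and $B=2(\tau-1)(1+1/q)$. Failure of (1.1) means that $B>A$, and $\alpha=A/(B-A)$. By (4.6),
$$F(I_j)\ge e^{-Aj^2-O(j)},\qquad F(U_j\setminus I_j)\le e^{-Bj^2+O(j)} .$$
For the second bound, note that $\chi=0$ on $S_{j,i}\setminus I_j$, use $\sqrt{1+V}\le\sqrt{1+V_i}+|b_i|$, and integrate over $x_i$.

Fix $\epsilon>0$ and take $j=\big\lceil\sqrt{(1+\epsilon)\log n/(B-A)}\,\big\rceil$. Then $nF(U_j\setminus I_j)/F(I_j)\to0$. By Lemma 2.2,
$$P(X_0,\dots,X_n\in I_j)=(1-o(1))F(I_j)\ge n^{-(1+\epsilon)\alpha-o(1)} . \tag{4.8}$$

Let $E$ be the union of all the cubes, so that $F(E)<1$. By (4.8), the $F$-average of $T^n1_E$ over $I_j$ tends to one. Thus, for large $n$, both $\int|T^n1_E-F(E)|\,dF$ and $\operatorname{Var}(T^n1_E)$ are at least a constant multiple of $F(I_j)$. The first of these is a lower bound for the quantity in (b).

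The coordinates have finite variance because $f\le Cg^{1-1/p}$. On the event in (4.8), for large $n$, each sample mean in (c) differs from its expectation by at least a fixed positive amount. Its variance is therefore also at least a constant multiple of $F(I_j)$. Since $\epsilon$ is arbitrary, all three claims follow. ■

### 4.3 The Threshold

**Theorem 4.1** *Let $g$ be a nonsingular multinormal density on $R^k$, $k\ge2$, and let $1<p\le\infty$ and $0<q\le\infty$.*

*(a) If $\tau/p+(\tau-1)/q\le1$, then for every $f\in\mathcal F(p,q)$ the Gibbs sampler converges geometrically and (3.3) holds.*

*(b) Otherwise $v_n=O(n^{-\alpha})$ for every $f\in\mathcal F(p,q)$, with $\alpha$ given by (4.5), and $v_n=n^{-\alpha+o(1)}$ for some smooth $f\in\mathcal F(p,q)$.*

Proof: By Proposition 4.1, Proposition 3.1 applies with $\gamma_0=1-1/\tau$. The inequality $\gamma(p,q)\ge\gamma_0$ is (1.1). When it fails, $\gamma/(\gamma_0-\gamma)=\alpha$. Proposition 4.2 supplies the lower bound. ■

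For the two examples of Chen and Schmeiser, the threshold is explicit.

**Result 4.1** *Geometric convergence holds throughout $\mathcal F(p,q)$ if and only if*

*(a) $k/p+(k-1)/q\le1$, when $g$ is a product of positive densities on $R$;*

*(b) $2/p+(1+|\rho|)/q\le1-|\rho|$, when $g$ is bivariate normal with correlation $\rho$, $|\rho|<1$.*

Proof: In (a), increasing transformations of the coordinates carry $G$ to the standard multinormal distribution, for which $\tau=k$. They preserve the sampler and the moments of $w$. In (b), $\tau=(2+2|\rho|)/(1-\rho^2)=2/(1-|\rho|)$. ■

The same constant governs pointwise bounds on $f$.

**Corollary 4.1** *Let $g$ be nonsingular multinormal and $0<a<1$. The Gibbs sampler converges geometrically for every density satisfying $cg\le f\le Cg^a$, for some positive $c$ and $C$, if and only if $a\ge1-1/\tau$.*

Proof: Since $g$ is bounded, for sufficiency we may take $a=1-1/\tau$. On $R_j$, (4.3) gives $2V\le\tau b_j^2$, so
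$$aV-V_j=\tfrac12b_j^2-V/\tau\ge0 .$$
This function is quadratic in $x_j$ with leading coefficient $a/2$. By (4.2),
$$\int_{I\cap R_j}e^{-aV}dx\le\sqrt{2\pi/a}\int H_j\,dx_{-j}.$$
Thus $F(I)$ is at most a constant times $G(U)$, and Lemma 3.2 applies with $r=\beta=1$.

If $a<1-1/\tau$, take $p=1/(1-a)<\tau$ and $q=\infty$ in (4.7). This density satisfies the pointwise bounds because $W\le e^V$. ■

**Comment 4.1:** The exponent $\alpha$ also controls standard errors. The adjoint $T^*$ is the Gibbs sampler in reverse order, so Theorem 4.1 applies to it as well. For bounded $u$ with mean zero, the stationary lag-$n$ autocovariance is
$$\langle T^{*\lfloor n/2\rfloor}u,\;T^{\lceil n/2\rceil}u\rangle=O(n^{-\alpha}).$$
If $\alpha>1$, stationary sample means of bounded functions therefore have standard error $O(n^{-1/2})$ for every density in the class. If $\alpha<1$, Proposition 4.2(c) shows that this can fail.

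**Comment 4.2:** Let $\lambda$ be the smallest eigenvalue of $\Gamma^{-1}$. The random-scan Gibbs sampler for $g$ has inverse spectral gap $k/\lambda$ (Amit [1996]). Always $\tau\le k/\lambda$, but the two can differ by a factor of order $k$. For one pair with correlation $\rho$ and $k-2$ further independent components,
$$\tau=k-2+\frac{2}{1-|\rho|},\qquad \frac k\lambda=\frac{k}{1-|\rho|}.$$

**Comment 4.3:** Computing $\tau$ is NP-hard. Let $A$ be the adjacency matrix of a graph with $k$ vertices, $e$ edges and maximum cut size $c$. Take $\Gamma^{-1}=\mathrm{Id}+\epsilon A$ with $\epsilon=1/(4k^3)$. Then $\Gamma=\mathrm{Id}-\epsilon A+\epsilon^2A^2\Gamma$, and the last term contributes at most $2k^3\epsilon^2=\epsilon/2$ in absolute value to $s^t\Gamma s$. Hence
$$|\tau-k-\epsilon(4c-2e)|\le\epsilon/2 .$$
So $\tau$ determines $c$, whose computation is NP-hard (Garey, Johnson and Stockmeyer [1976]).

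## 5 Comparing the Gibbs and Hit-and-Run Samplers

H&R draws a uniform unit direction $d$ and then samples from $f$ restricted to the line through the current point in that direction. In their bivariate normal experiments, Chen and Schmeiser [1992] find that high correlation harms H&R less than it harms the Gibbs sampler. Under perturbation, the two samplers can differ in whether they converge geometrically at all.

**Theorem 5.1** *Let $g$ be any nonsingular multinormal density. If $k/p+(k-1)/q<1$, then for every $f\in\mathcal F(p,q)$ the H&R sampler converges geometrically in the sense of (2.1).*

Proof: Let $P_d$ be conditional expectation under $F$ along lines in direction $d$. The H&R operator is $H=E\,P_d$, an average of orthogonal projections. Hence $H^2\le H$ as operators. For independent uniform directions $d_1,\dots,d_k$,
$$\operatorname{Var}(u)-\operatorname{Var}(Hu)\ge\langle u,u-Hu\rangle=\frac1k\,E\sum_{i=1}^k\|u-P_{d_i}u\|^2 . \tag{5.1}$$
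Let $\delta(d_1,\dots,d_k)$ be the infimum of the last sum over functions of variance one. It is measurable, since the infimum may be taken over a countable dense set.

When the directions form a basis, the sum is the Gibbs Dirichlet form in that basis. The corresponding value of $\tau$ is continuous in the basis, and it equals $k$ at an orthonormal eigenbasis of $\Sigma$. So (1.1) holds on a nonempty open set of bases. By Theorem 4.1(a), $\delta>0$ on that set. Thus $E\delta>0$, and (5.1) gives
$$\operatorname{Var}(Hu)\le(1-E\delta/k)\operatorname{Var}(u). \qquad ■$$

Whenever the components of $g$ are correlated, $\tau>k$. Taking $k<p<\tau$ and $q=\infty$ in (4.7) then gives a smooth positive density for which H&R converges geometrically and the Gibbs sampler converges only polynomially.

Table 5.1 gives the bivariate values for $q=\infty$. The Gibbs row is necessary and sufficient, while the H&R row is the sufficient condition of Theorem 5.1.

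**Table 5.1:** Exponents that guarantee geometric convergence when $f/g$ is bounded away from zero

| $\rho$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Gibbs sampler | $p\ge2$ | $p\ge4$ | $p\ge20$ | $p\ge200$ |
| H&R sampler | $p>2$ | $p>2$ | $p>2$ | $p>2$ |

No finite $p$ suffices for the Metropolis independence sampler with proposal $g$. It is geometrically ergodic only when $w$ is essentially bounded (Mengersen and Tweedie [1996]).

## Appendix A: Proof of Proposition 3.2

Write $\gamma=\gamma(p,q)$, so that $0<\gamma<1$. For every $\delta>0$ there is a cross with $G(U)<\delta\,G(I)^\gamma$. Any such cross has
$$0<G(I)\le G(U)<\delta^{1/(1-\gamma)}.$$

We choose one such cross at each stage $n=1,2,\dots$, and write
$$a_n=G(I_n),\qquad b_n=G(U_n),\qquad h_n=(2^na_n)^{-1/p},\qquad e_n=(2^nb_n)^{1/q}.$$
For fixed $n$, both $b_n$ and $h_na_n$ tend to zero with $\delta$. Also
$$\frac{e_nb_n}{h_na_n}\le2^{n/p+n/q}\,\delta^{1+1/q}.$$
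Taking $\delta$ small enough at each stage, we can therefore arrange that
$$b_n\le2^{-n},\qquad e_nb_n\le2^{-n}h_na_n,\qquad b_n+h_na_n\le2^{-n}a_j\ \text{ for all } j<n. \tag{A.1}$$
In particular, $e_n\le1\le h_n$.

By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many $U_n$. If $n$ is the last index with $x\in U_n$, set $w_0(x)=h_n$ when $x\in I_n$, and $w_0(x)=e_n$ otherwise. At all remaining points set $w_0=1$. For finite $p$ and finite $q$, respectively,
$$\int w_0^p\,dG\le1+\sum_nh_n^pa_n=2,\qquad \int w_0^{-q}\,dG\le1+\sum_ne_n^{-q}b_n=2 .$$
If $p=\infty$ then $w_0\le1$, and if $q=\infty$ then $w_0\ge1$. Hence the density $f\propto w_0g$ belongs to $\mathcal F(p,q)$.

By (A.1),
$$\int_{I_j}w_0\,dG\ge h_j\Big(a_j-\sum_{n>j}b_n\Big)\ge\tfrac12h_ja_j$$
and
$$\int_{U_j\setminus I_j}w_0\,dG\le e_jb_j+\sum_{n>j}(h_na_n+b_n)\le2^{1-j}h_ja_j .$$
Thus $F(U_j\setminus I_j)\le2^{2-j}F(I_j)$. Moreover $F(I_j)\to0$, because $a_j\to0$. By Lemma 2.2, the stationary lag-one autocorrelation of $1_{I_j}$ tends to one as $j\to\infty$. So (2.1) fails for every $c<1$. ■

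## References

[1] Amit, Y. (1991), "On Rates of Convergence of Stochastic Relaxation for Gaussian and Non-Gaussian Distributions," *Journal of Multivariate Analysis, 38*, 82-99.

[2] Amit, Y. (1996), "Convergence Properties of the Gibbs Sampler for Perturbations of Gaussians," *Annals of Statistics, 24*, 122-140.

[3] Ascolani, F., Lavenant, H. and Zanella, G. (2024), "Entropy Contraction of the Gibbs Sampler under Log-Concavity," arXiv:2410.00858.

[4] Bélisle, C. (1998), "Slow Convergence of the Gibbs Sampler," *Canadian Journal of Statistics, 26*, 629-641.

[5] Burkholder, D.L. and Gundy, R.F. (1970), "Extrapolation and Interpolation of Quasi-Linear Operators on Martingales," *Acta Mathematica, 124*, 249-304.

[6] Chen, M.-H. and Schmeiser, B. (1992), "Performance of the Gibbs, Hit-and-Run, and Metropolis Samplers," Technical Report 92-18, Purdue University, Department of Statistics.

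[7] Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2023), "Solidarity of Gibbs Samplers: The Spectral Gap," arXiv:2304.02109.

[8] Finner, H. (1992), "A Generalization of Hölder's Inequality and Some Probability Inequalities," *Annals of Probability, 20*, 1893-1901.

[9] Gallegos-Herrada, M.A., Ledvinka, D. and Rosenthal, J.S. (2023), "Equivalences of Geometric Ergodicity of Markov Chains," arXiv:2203.04395.

[10] Garey, M.R., Johnson, D.S. and Stockmeyer, L. (1976), "Some Simplified NP-Complete Graph Problems," *Theoretical Computer Science, 1*, 237-267.

[11] Holley, R. and Stroock, D. (1987), "Logarithmic Sobolev Inequalities and Stochastic Ising Models," *Journal of Statistical Physics, 46*, 1159-1194.

[12] Hwang, C.-R. and Sheu, S.-J. (1998), "On the Geometrical Convergence of Gibbs Sampler in $R^d$," *Journal of Multivariate Analysis, 66*, 22-37.

[13] Loomis, L.H. and Whitney, H. (1949), "An Inequality Related to the Isoperimetric Inequality," *Bulletin of the American Mathematical Society, 55*, 961-962.

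[14] Mengersen, K.L. and Tweedie, R.L. (1996), "Rates of Convergence of the Hastings and Metropolis Algorithms," *Annals of Statistics, 24*, 101-121.

[15] Nelson, E. (1973), "The Free Markoff Field," *Journal of Functional Analysis, 12*, 211-227.

[16] Roberts, G.O. and Rosenthal, J.S. (1998), "On Convergence Rates of Gibbs Samplers for Uniform Distributions," *Annals of Applied Probability, 8*, 1291-1302.

[17] Schervish, M.J. and Carlin, B.P. (1992), "On the Convergence of Successive Substitution Sampling," *Journal of Computational and Graphical Statistics, 1*, 111-127.

[18] Trudinger, N.S. (1971), "On the Regularity of Generalized Solutions of Linear, Non-Uniformly Elliptic Equations," *Archive for Rational Mechanics and Analysis, 42*, 50-62.
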